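\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\title{Learning Multivariate Log-concave Distributions\\ up to Dilation}
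\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Estimating the probabilities of all convex sets under an unknown log-concave density on $\R^d$ takes exponentially many samples. We show that the exponential cost disappears if the sets may be dilated slightly, and we determine the trade-off up to logarithmic factors in the exponent.

From $\exp(\mathrm{polylog}(d/\eps)/\eps)$ samples, our estimator produces a single log-concave hypothesis that predicts the probability of every convex set, up to a dilation by $1+\eps$ and an arbitrarily small additive constant. The estimator is agnostic and needs no assumption on smoothness, support or conditioning. The same number of samples suffices to learn the distribution in the convex order up to dilation, and hence to estimate the expectations of all norms at once within a factor $1+\eps$. We prove that both tasks require $(\eps d)^{\Omega(1/\eps)}$ samples whenever $C/d\le\eps\le c$. The main step shows that every log-concave distribution is close, in the convex order, to the image of a Gaussian under a polynomial map of degree $\mathrm{polylog}(d)/\eps$.
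\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Background and Motivation} \label{ssec:background}

A probability density on $\R^d$ is log-concave if its logarithm is concave. This family contains the Gaussians, the products of exponential distributions and the uniform distributions on convex bodies. It is one of the basic models of shape-constrained statistics~\cite{Sam18}.

Diakonikolas, Kane and Stewart~\cite{DKS17} obtained the first sample bound for learning this family that is valid in every dimension: total variation error $\eta$ can be reached with $O(d/\eta)^{(d+5)/2}\log^2(1/\eta)$ samples. Their estimator uses the data only through the empirical probabilities of sets built from polytopes. Later analyses of the maximum likelihood estimator~\cite{CDSS18,KDR19} rest on a similar principle, the uniform convergence of empirical probabilities over convex sets. Estimating the probabilities of all convex sets is thus the central step in log-concave density estimation.

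All of these bounds are exponential in $d$, and this is unavoidable~\cite{KDR19}. They therefore give no information about a sample whose size is polynomial, or even subexponential, in the dimension. Part of the difficulty is that probabilities in high dimension are extremely sensitive to scale. The uniform distributions on a convex body and on its dilate by $1+1/d$ are already at constant total variation distance. Yet someone who asks whether a random vector will satisfy a system of convex constraints, or how large it is in some norm, can usually tolerate an error of one percent in scale. It is natural to ask whether this tolerance changes the nature of the problem.

\subsection{Our Results and Comparison to Prior Work} \label{ssec:results}

The question addressed in this paper is the following:
\begin{center}
{\em How many samples from a log-concave density on $\R^d$ determine\\ the probabilities of all convex sets, up to a dilation by $1+\eps$?}
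\end{center}
The two obvious estimators do not answer it.
\begin{itemize}
\item[(1)] The empirical distribution needs $e^{\Omega(d)}$ samples for any constant dilation. Indeed, the convex hull of $n$ standard Gaussian samples has empirical mass one. In the direction of a fresh sample, whose length is about $\sqrt d$, the hull extends only to distance $O(\sqrt{\log n})$.
\item[(2)] The Gaussian with the correct mean and covariance predicts the expectations of all norms up to factors polylogarithmic in $d$; see~\cite{EL14,BK25,RH26}. These factors are unbounded, as the $\ell_\infty$ norm of a random point of the cube shows.
\end{itemize}
We are not aware of any earlier subexponential bound for the question above. We show that the answer is $\exp(1/\eps)$, up to polylogarithmic factors in the exponent.

\medskip
\noindent {\bf Notation and Definitions.}
Let $\cF_d$ be the family of log-concave densities on $\R^d$. We identify a density $f$ with its distribution and write $f(A)$ for the mass of $A$. Total variation distance is denoted by $\dtv$. A convex body is a compact convex set with nonempty interior. It is convenient to write dilation factors as $e^{\eps}$ in place of $1+\eps$. We use the standard notion of dilation that does not require a center~\cite{Fra09}.

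\begin{definition} \label{def:dilation}
For a convex set $A$ and $\eps\ge0$, let $A^{\eps}=A+\frac{e^{\eps}-1}{2}(A-A)$. For distributions $f,g$ on $\R^d$, let
$$D_\eps(f,g)=\sup_{A}\ \max\{\,f(A)-g(A^\eps),\ g(A)-f(A^\eps)\,\},$$
where $A$ ranges over all convex bodies.
\end{definition}

If $A=-A$, then $A^\eps=e^\eps A$. When $f$ and $g$ have densities, approximation from inside shows that the supremum is the same over all convex sets. The quantity $D_\eps$ is affine invariant and at most $\dtv$. Since $A^\eps-A^\eps=e^\eps(A-A)$, we have $(A^\eps)^{\eps'}=A^{\eps+\eps'}$, and therefore
\begin{equation} \label{eqn:triangle}
D_{\eps+\eps'}(f,h)\le D_\eps(f,g)+D_{\eps'}(g,h).
\end{equation}

\begin{theorem}[Main Result] \label{thm:main}
Let $d\ge1$ and $0<\eps,\eta\le1/2$. There is an estimator that draws
$$\poly\Big(\frac{d}{\eps\eta}\Big)\binom{d+k}{k}\ \text{ samples},\qquad k=O\Big(\frac{1}{\eps\eta^2}\log^{7/2}\frac{d}{\eps\eta}\Big),$$
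from an arbitrary density $f$ on $\R^d$ and, with probability at least $9/10$, returns $h\in\cF_d$ with
$$D_\eps(h,f)\le 3\cdot\opt+\eta,\qquad\text{where }\ \opt=\inf_{g\in\cF_d}\dtv(f,g).$$
\end{theorem}

For fixed $\eta$ the sample size is $\exp(O(\eps^{-1}\log^{9/2}(d/\eps)))$. In particular, it is quasi-polynomial in $d$ for any fixed dilation. The guarantee holds for all convex sets simultaneously, including sets chosen after seeing the data.

Our second theorem concerns expectations of convex functions. Here the additive error can be polynomially small at no extra cost.

\begin{theorem}[Learning in the Convex Order] \label{thm:order}
Let $d\ge1$ and $0<\eps,\eta\le1/2$. There is an estimator that draws $\poly(d/\eta)\binom{d+k}{k}$ samples from an unknown $f\in\cF_d$, where $k=O(\eps^{-1}\log^{7/2}(d/\eta))$, and with probability at least $9/10$ returns $h\in\cF_d$ with the following property. Let $X\sim f$ have mean $m$ and covariance $\Sigma$, and let $Y\sim h$. For every convex $u$ such that $u\circ\Sigma^{1/2}$ is $1$-Lipschitz,
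\begin{equation} \label{eqn:order}
\E u(e^{-\eps}(X-m))\le\E u(Y-m)+\eta,\qquad \E u(e^{-\eps}(Y-m))\le\E u(X-m)+\eta .
\end{equation}
Consequently, $\exp(O(\eps^{-1}\log^{9/2}(d/\eps)))$ samples suffice to guarantee that
\begin{equation} \label{eqn:norms}
e^{-\eps}\,\E\|X\|\le\E\|Y\|\le e^{\eps}\,\E\|X\|\qquad\text{for every norm $\|\cdot\|$ on $\R^d$.}
\end{equation}
\end{theorem}

The linear dependence of the exponent on $1/\eps$ is optimal in both theorems.

\begin{theorem}[Lower Bound] \label{thm:lower}
There are universal constants $c_0,C_0>0$ such that the following holds for $C_0/d\le\eps\le c_0$. Suppose that an estimator, for every $f\in\cF_d$, returns with probability at least $9/10$ a distribution $h$ with $D_\eps(h,f)\le1/4$. Then it uses at least $\frac12(\eps d)^{1/(256\eps)}$ samples. The same bound holds for the guarantee~\eqref{eqn:norms}.
\end{theorem}

Together, these results locate the threshold for the curse of dimensionality. For fixed $\eta\le1/4$, exponentially many samples are necessary when $\eps=O(1/d)$, and $e^{o(d)}$ samples suffice as soon as $\eps\ge(\log^5 d)/d$.

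\medskip
\noindent {\bf Remark.}
Our results concern sample complexity, and the estimator is not computationally efficient. The proof uses the recently established Kannan--Lov\'asz--Simonovits (KLS) inequality~\cite{BKL26} at one point. All constants depend polynomially on the constant in that inequality. Klartag's earlier bound~\cite{Kla23} therefore gives the same theorems with larger powers of the logarithm.

\subsection{Related Work} \label{ssec:related}

In fixed dimension, Kim and Samworth~\cite{KS16} proved minimax lower bounds in Hellinger distance, with nearly matching upper bounds for $d\le3$. After~\cite{DKS17,CDSS18}, Kur, Dagan and Rakhlin~\cite{KDR19} determined the Hellinger and total variation rates in all dimensions up to logarithmic factors. They also showed that the empirical distribution converges at rate $O_d(n^{-2/(d+1)})$ over convex sets, and that constant total variation error requires $2^{\Omega(d)}$ samples.

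In high dimension, superpolynomial lower bounds were proved by Goyal and Rademacher~\cite{GR09} for learning a convex body and by Eldan~\cite{Eld11} for estimating its volume. Our lower bound uses a variant of Eldan's Poisson deletion process. On the positive side, Klivans, O'Donnell and Servedio~\cite{KOS08} used Hermite expansions to learn an unknown convex set under the known Gaussian distribution. Baliga~\cite{Bal26} recently obtained sharp subexponential bounds, such as $d^{\Theta(\sqrt d)}$ in total variation, for a class of densities whose logarithms have bounded Hessian. That assumption excludes, for example, every uniform distribution on a convex body.

Our structural result is closest in spirit to the theorem of Harg\'e~\cite{Har04}, who combined Caffarelli's contraction theorem with the Ornstein--Uhlenbeck semigroup to bound a strongly log-concave vector by a Gaussian in the convex order. Claim~\ref{claim:gaussian} below is a comparison in the opposite direction, of the kind proved in~\cite{BK25,RH26}. We give a direct proof of the form we need. The diffusion operator attached to a Brenier map was studied by Kolesnikov~\cite{Kol14} and by Klartag and Kolesnikov~\cite{KK15}. The idea of bounding second derivatives along such a diffusion appears in Klartag's work on moment measures~\cite{Kla14}. Up to a time change, the smoothed transport maps that we use form the stretched Brownian motion of~\cite{BBHK20}.

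\subsection{Technical Overview} \label{ssec:techniques}

We use the minimum distance estimator of~\cite{Yat85,CDSS14,DKS17} with a new family of test sets. Our test sets are polytopes that may have exponentially many facets, and yet the family has quasi-polynomial VC dimension. We obtain it by partitioning the normalized log-concave densities into few cells of small $D_\eps$-diameter and choosing one polytope for each pair of cells. The work lies in bounding the number of cells.

A first attempt is to remove fine structure by adding independent Gaussian noise. For the cube, the noise must have standard deviation at most about $\eps$, because a larger one carries the sample outside the dilated cube. Noise of this size only removes Hermite degrees above $1/\eps^2$. To reach degree $1/\eps$, the noise should have size $\sqrt\eps$ in most directions and become smaller in the directions that point toward a nearby boundary.

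Optimal transport makes this adjustment automatically. Write $X=T(G)$, where $G$ is Gaussian and $T$ is the Brenier map, and add the noise to $G$. Averaging over the noise replaces $T$ by its Ornstein--Uhlenbeck smoothing $T_t$, which is essentially a polynomial of degree about $1/t$. Jensen's inequality places $T_t(G)$ below $X$ in the convex order. The difficulty is to show that it lies above a contraction of $X$ by a factor of about $1-t$. A Lipschitz bound on $T$ alone would lose $\sqrt t$.

The gain comes from the fact that $H=\nabla T_t$ is positive semidefinite. For a convex test function $u$, smoothing decreases $\E u(T_t(G))$ at the rate $\E\tr(\nabla^2u\,H^2)$. If the eigenvalues of $H$ are at most $\Lambda$, then $H^2\preceq\Lambda H$, and Gaussian integration by parts bounds this rate by the first-order quantity $\Lambda\,\E\ip{\nabla u}{G}$. A Gaussian comparison inequality bounds the latter by a multiple of $\E\ip{\nabla u}{T_t(G)}$, which is the rate at which a dilation increases $\E u$. The KLS inequality allows us to carry out both steps with only logarithmic losses.

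\subsection{Organization}

Section~\ref{sec:prelims} lists the known results that we use. Theorems~\ref{thm:main}, \ref{thm:order} and~\ref{thm:lower} are proved in Sections~\ref{sec:main}, \ref{sec:order} and~\ref{sec:lower}. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries} \label{sec:prelims}

The letters $C,c$ denote positive universal constants that may change from line to line. We write $|x|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. Lipschitz constants are Euclidean unless stated otherwise. The vectors $G,G'$ are independent with the standard Gaussian law $\gamma$ on $\R^d$. For a random vector $X$ we put $\bar X=X-\E X$. We call $X$ isotropic if it has mean zero and identity covariance.

\medskip
\noindent {\bf The VC Inequality.}
For a family $\cA$ of sets, let $\|f-g\|_{\cA}=\sup_{A\in\cA}|f(A)-g(A)|$.

\begin{theorem}[\cite{DL01}] \label{thm:vc}
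If $\cA$ has VC dimension $V$ and $\widehat f_n$ is the empirical distribution of $n$ samples from $f$, then $\E\|f-\widehat f_n\|_{\cA}\le C\sqrt{V/n}$.
\end{theorem}

\noindent {\bf Log-concave Distributions.}

\begin{theorem}[KLS inequality, {\cite[Theorem~1.1]{BKL26}}] \label{thm:kls}
There is a universal $\lambda_0\in(0,1]$ such that $\lambda_0^2\Var F(X)\le\E|\nabla F(X)|^2$ for every isotropic log-concave $X$ and every Lipschitz $F$.
\end{theorem}

\begin{theorem}[\cite{Lat99}] \label{thm:smallball}
For every log-concave $X$, every norm and every $t>0$, we have $\Pr[\|X\|\le t\,\E\|X\|]\le Ct$.
\end{theorem}

A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$~\cite{LV07}, so its first absolute moment is at least $\sigma/4$. A norm with Lipschitz constant $\ell$ satisfies $\|x\|\ge\ell|\ip{x}{v}|$ for some unit vector $v$ and all $x$. Hence, if $X$ is log-concave with covariance at least $R^{-2}I$, then
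\begin{equation} \label{eqn:lip}
\ell\le4R\,\E\|X\|.
\end{equation}

\noindent {\bf Convex Order and Maximal Correlation.}
We write $Y\cx Z$ if $\E u(Y)\le\E u(Z)$ for all convex $u$. For square-integrable $W$ and $Y$, let $\MC(W,Y)$ be the supremum of $\E\ip{W}{Y}$ over all couplings of their laws. We need three standard properties.
\begin{itemize}
\item[(M1)] $\MC(W,Y)$ is subadditive and positively homogeneous in $Y$, and it is at most $(\E|W|^2\,\E|Y|^2)^{1/2}$.
\item[(M2)] If $Y\cx Z$, then $\MC(W,Y)\le\MC(W,Z)$. To see this, glue a coupling of $(W,Y)$ to a martingale coupling of $(Y,Z)$, which exists by Strassen's theorem~\cite{Str65}.
\item[(M3)] If $W=\nabla v(Y)$ with $v$ smooth, convex and Lipschitz, then $\MC(W,Y)=\E\ip{W}{Y}$. Indeed, $\ip{w}{y}\le v^*(w)+v(y)$, with equality when $w=\nabla v(y)$.
\end{itemize}

\noindent {\bf Gaussian Analysis.}
The Ornstein--Uhlenbeck semigroup is $P_tF(y)=\E F(e^{-t}y+\sqrt{1-e^{-2t}}\,G')$, and we denote its generator by $L$. It multiplies Hermite polynomials of degree $j$ by $e^{-tj}$. It satisfies $\nabla P_tF=e^{-t}P_t\nabla F$, and Jensen's inequality gives $P_tF(G)\cx F(G)$. Functions on Gaussian space are evaluated at $G$ when no argument is shown. For a function $M$ with values in the $d\times d$ matrices, we write $\|M\|_p=(d^{-1}\E\tr|M|^p)^{1/p}$. These norms form a complex interpolation scale.

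\begin{theorem}[Maurey--Pisier inequality~\cite{Pis86}] \label{thm:mp}
If $F$ is a smooth Lipschitz map from $\R^d$ to a finite-dimensional space, then $F(G)-\E F(G)\cx\frac\pi2\sum_iG_i'\,\partial_iF(G)$.
\end{theorem}

\begin{theorem}[Noncommutative Khintchine inequality, see~\cite{vH17}] \label{thm:nck}
For symmetric matrices $M_i$ and even $p\ge2$, we have $\E\tr(\sum_iG_iM_i)^p\le p^{p/2}\tr(\sum_iM_i^2)^{p/2}$.
\end{theorem}

\noindent {\bf The Brenier Map.}
Call a density $e^{-\psi}$ {\em regular} if $\psi$ is smooth and $aI\preceq\nabla^2\psi\preceq bI$ for some $a,b>0$. Every isotropic log-concave density is a limit, in quadratic Wasserstein distance, of regular isotropic ones. To obtain them, convolve with a narrow Gaussian, multiply by a wide Gaussian, and restore the normalization by an affine map; see~\cite[Section~2]{BKL26}.

\begin{theorem}[\cite{Bre91,Caf00,CF19}] \label{thm:brenier}
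If $e^{-\psi}$ is regular, there is a smooth convex $\varphi$ such that $T=\nabla\varphi$ maps $\gamma$ to $e^{-\psi}$. The matrix $H=\nabla^2\varphi$ satisfies $b^{-1/2}I\preceq H\preceq a^{-1/2}I$, and
\begin{equation} \label{eqn:ma}
\log\det H(y)=\psi(T(y))-|y|^2/2-(d/2)\log(2\pi).
\end{equation}
\end{theorem}

The constants $a,b$ only serve to justify computations. No estimate below depends on them.

\section{Proof of Theorem~\ref{thm:main}} \label{sec:main}

Both of our upper bounds use the minimum distance estimator, in the following form.

\begin{lemma}[cf.~\cite{CDSS14,DKS17}] \label{lem:generic}
Let $\cA$ have VC dimension $V$, and let $0<\kappa<1$. From $O(V/\kappa^2)$ samples of an arbitrary density $f$, one can find $h\in\cF_d$ such that, with probability at least $9/10$,
$$\|h-g\|_{\cA}\le2\,\dtv(f,g)+\kappa\qquad\text{for all }g\in\cF_d.$$
\end{lemma}
\begin{proof}
Let $h$ minimize $\|h-\widehat f_n\|_{\cA}$ over $\cF_d$ to within $\kappa/3$. Theorem~\ref{thm:vc} and Markov's inequality give $\|f-\widehat f_n\|_{\cA}\le\kappa/3$ with probability at least $9/10$. On this event,
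$\|h-g\|_{\cA}\le2\|g-\widehat f_n\|_{\cA}+\kappa/3\le2\,\dtv(f,g)+\kappa$.
\end{proof}

The theorem thus reduces to the construction of suitable test sets.

\begin{proposition} \label{prop:main}
Let $0<\eps,\eta\le1/2$. There is a family $\cA$ of convex sets with VC dimension at most $\poly(d/(\eps\eta))\binom{d+k}{k}$, where $k=O(\eps^{-1}\eta^{-2}\log^{7/2}(d/(\eps\eta)))$, such that
$$D_{5\eps}(f_1,f_2)\le\|f_1-f_2\|_{\cA}+5\eta\qquad\text{for all }f_1,f_2\in\cF_d.$$
\end{proposition}

Indeed, apply Lemma~\ref{lem:generic} to this family with $\kappa=\eta$. By~\eqref{eqn:triangle}, every $g\in\cF_d$ satisfies
$$D_{5\eps}(h,f)\le D_{5\eps}(h,g)+\dtv(g,f)\le3\,\dtv(f,g)+6\eta.$$
Theorem~\ref{thm:main} follows by taking the infimum over $g$ and rescaling $\eps$ and $\eta$.

\medskip
\noindent {\bf\em Proof Overview:}
We first approximate each isotropic log-concave vector, in the convex order, by a polynomial image of a Gaussian (Lemma~\ref{lem:approx}). Rounding the coefficients of the polynomial partitions the suitably bounded log-concave densities into few cells (Lemma~\ref{lem:cells}). Two densities in one cell are close in $D_\eps$ (Lemma~\ref{lem:sets}). Finally, we choose one polytope for each pair of cells and let $\cA$ consist of the affine preimages of these polytopes.

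\medskip
\noindent {\bf\em Proof of Proposition~\ref{prop:main}:}
Our approximating family is the following.

\begin{definition}
Let $\mathcal C_{d,k}$ be the set of polynomial maps $S:\R^d\to\R^d$ of degree at most $k$ that satisfy $\E|S(G)|^2\le d$.
\end{definition}

\begin{lemma} \label{lem:approx}
Let $0<\tau,\delta\le1/2$. There is $k=O(\tau^{-1}\log^{7/2}(d/\delta))$ such that every isotropic log-concave $X$ in $\R^d$ admits an $S\in\mathcal C_{d,k}$ with
$$\E u(e^{-\tau}X)-\delta\ \le\ \E u(S(G))\ \le\ \E u(X)+\delta$$
for all convex $1$-Lipschitz functions $u$.
\end{lemma}
\begin{proof}
By approximation in Wasserstein distance and a rescaling of $\delta$, it suffices to prove the lemma with error $2\delta$ when $X$ has a regular density $e^{-\psi}$. Let $T$ and $H$ be as in Theorem~\ref{thm:brenier}, and put
$$T_s=P_sT,\qquad H_s=\nabla T_s=e^{-s}P_sH\succeq0.$$
We begin by showing that large eigenvalues of $H$ are rare.

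\begin{claim} \label{claim:hessian}
We have $\lambda_0I\preceq\E H\preceq I$, and $\|H\|_p\le3p/\lambda_0$ for all $p\ge2$.
\end{claim}
\begin{proof}
Consider the operator
$$\cL F=\operatorname{div}(H^{-1}\nabla F)-\ip{y}{H^{-1}\nabla F}.$$
It is the weighted Laplacian of $\R^d$ with Riemannian metric $H$ and measure $\gamma$, and its Dirichlet form is $\E\ip{H^{-1}\nabla F}{\nabla F}$. The metric is complete, since it is equivalent to the Euclidean one, and the measure is finite. Hence $\cL$ is essentially self-adjoint on $C_c^\infty$, and its diffusion does not explode~\cite[Chapter~11]{Gri09}. Let $Q_t=e^{t\cL}$.

We first show that $\cL$ has a spectral gap. For a smooth compactly supported vector field $z$, two Gaussian integrations by parts give
$$\E(\operatorname{div}z-\ip{G}{z})^2=\E|z|^2+\E\tr\big((\nabla z)^2\big).$$
Let $F\in C_c^\infty$ and $\widetilde F=F\circ T^{-1}$, and take $z=H^{-1}\nabla F=(\nabla\widetilde F)\circ T$. Then $\nabla z=\nabla^2\widetilde F(T)H$ is similar to the symmetric matrix $H^{1/2}\nabla^2\widetilde F(T)H^{1/2}$, so $\tr((\nabla z)^2)\ge0$. Theorem~\ref{thm:kls} now yields
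$$\E(\cL F)^2\ge\E|\nabla\widetilde F(X)|^2\ge\lambda_0^2\Var F.$$
The inequality between the outer terms extends to the domain of $\cL$. Thus the spectrum of $-\cL$ on functions of mean zero lies in $[\lambda_0,\infty)$.

Fix a unit vector $v$ and write $H_{vv}=\ip{Hv}{v}$. The function $\ip{T}{v}$ has variance one and gradient $Hv$, so the spectral gap gives $\lambda_0\le\E H_{vv}$. Also $\E H_{vv}=\E\ip{T}{v}\ip{G}{v}\le1$. This proves the first assertion.

Differentiating~\eqref{eqn:ma} gives $\nabla\log\det H=H\nabla\psi(T)-y$. By the symmetry of the third derivatives of $\varphi$, we have $\sum_i\partial_i(H^{-1})_{ij}=-(H^{-1}\nabla\log\det H)_j$. These two identities show that
$$\cL F=\tr(H^{-1}\nabla^2F)-\ip{\nabla\psi(T)}{\nabla F}.$$
Differentiating~\eqref{eqn:ma} twice in the direction $v$ therefore gives
$$\cL H_{vv}=\tr\big((H^{-1/2}\,\partial_vH\,H^{-1/2})^2\big)+\ip{\nabla^2\psi(T)Hv}{Hv}-1\ \ge\ -1.$$
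Since $H_{vv}$ is bounded, It\^o's formula shows that $H_{vv}+t$ is a submartingale along the diffusion. As $v$ was arbitrary, $0\preceq H\preceq Q_tH+tI$ at every point.

The map $M\mapsto Q_tM-\E M$ has norm at most $e^{-\lambda_0t}$ for $\|\cdot\|_2$ and at most $2$ for $\|\cdot\|_\infty$. By interpolation, its norm for $\|\cdot\|_p$ is at most $2e^{-2\lambda_0t/p}$. With $t=p/\lambda_0$ we obtain
$$\|H\|_p\le t+\|\E H\|_p+\|Q_tH-\E H\|_p\le p/\lambda_0+1+\tfrac12\|H\|_p.$$
The left side is finite, and the claim follows.
\end{proof}

Next we compare the Gaussian with the smoothed vectors $T_s(G)$.

\begin{claim} \label{claim:gaussian}
Let $p\ge2$ be even and $0\le s\le1$. Every random vector $W$ with $|W|\le1$ satisfies
$$\MC(W,G)\le C_1p^{3/2}\,\MC(W,T_s(G))+C_12^{-p/2}\sqrt d,$$
where $C_1\ge1$ is a universal constant.
\end{claim}
\begin{proof}
Let $B=\E H$. For $r\ge1$, write $e^rT_r(y)=By+F(y)$. Then $\E F=0$, and the Jacobian of $F$ is the symmetric matrix $M=P_rH-B$. We show that $M$ is small when $r$ is moderately large. Integration by parts gives
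$$\partial_iP_rH(y)=\frac{e^{-r}}{\sqrt{1-e^{-2r}}}\;\E\Big[G_i'\,H\big(e^{-r}y+\sqrt{1-e^{-2r}}\,G'\big)\Big].$$
Apply both sides to a fixed vector and use Bessel's inequality for the orthonormal variables $G_i'$. This yields $\sum_i(\partial_iP_rH)^2\preceq2e^{-2r}P_r(H^2)$. By Theorems~\ref{thm:mp} and~\ref{thm:nck}, followed by Claim~\ref{claim:hessian},
$$\|M\|_p\le\frac\pi2\sqrt p\,\big\|2e^{-2r}P_r(H^2)\big\|_{p/2}^{1/2}\le C\sqrt p\,e^{-r}\|H\|_p\le Cp^{3/2}e^{-r}.$$
Put $\theta=\lambda_0/\pi$, and choose $r\ge1$ with $e^r=O(p^{3/2})$ so that $\|M\|_p\le\theta/2$. Split $M=M'+M''$ spectrally, where $M'$ retains the eigenvalues of absolute value at most $\theta$. Then
$$\E|M''(G)G'|^2=\E\tr(M'')^2\le\theta^{2-p}\,\E\tr M^p\le2^{-p}d.$$

Centered Gaussians with ordered covariances are ordered in the convex order. Hence $\lambda_0G\cx BG$ and, by conditioning on $G$, also $M'(G)G'\cx\theta G'$. Theorem~\ref{thm:mp} gives $-F(G)\cx\frac\pi2M(G)G'$. Using (M1) and (M2), we find
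\begin{align*}
\lambda_0\,\MC(W,G)&\le\MC(W,BG)\\
&\le e^r\,\MC(W,T_r(G))+\MC(W,-F(G))\\
&\le e^r\,\MC(W,T_r(G))+\tfrac\pi2\theta\,\MC(W,G)+\tfrac\pi2\,2^{-p/2}\sqrt d.
\end{align*}
Since $\frac\pi2\theta=\lambda_0/2$, the middle term can be absorbed into the left side. Finally, $T_r(G)\cx T_s(G)$ because $r\ge s$, and $\MC(W,T_s(G))\ge0$ because $\E T_s=0$. The claim follows.
\end{proof}

The following claim is the heart of the argument. It says that smoothing for time $t$ costs no more than a contraction that is linear in $t$.

\begin{claim} \label{claim:flow}
There is $\beta=O(\log^{5/2}(d/\delta))$, with $\beta\ge1$, such that
$$\E u(e^{-\beta t}X)\le\E u(T_t(G))+\delta$$
for all $0<t\le1$ and all convex $1$-Lipschitz $u$.
\end{claim}
\begin{proof}
Let $\rho=\delta/(2\sqrt d)$ and $w(x)=\E u(x+\rho G')$. The function $w$ is smooth, convex and $1$-Lipschitz. It satisfies $u\le w\le u+\delta/2$ and $0\preceq\nabla^2w\preceq\rho^{-1}I$. For an even $p$ to be chosen, set $\Lambda=6p/\lambda_0$ and $\beta=C_1p^{3/2}\Lambda$. For $0\le s\le t$, define
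$$a_s=e^{-\beta(t-s)},\qquad \Phi(s)=\E w(a_sT_s).$$
The curve $s\mapsto T_s$ is continuous in $L^2(\gamma)$ and continuously differentiable for $s>0$, so the same is true of $\Phi$.

Fix $s>0$, and write $W=\nabla w(a_sT_s)$ and $U=a_s\nabla^2w(a_sT_s)$. The Jacobian of $W$ is $UH_s$. Gaussian integration by parts gives
$$\E\ip{W}{LT_s}=-\E\tr(UH_s^2),\qquad \E\ip{W}{G}=\E\tr(UH_s).$$
In particular,
\begin{equation} \label{eqn:derivative}
\Phi'(s)=a_s\big(\beta\,\E\ip{W}{T_s}-\E\tr(UH_s^2)\big).
\end{equation}
Since $H_s\succeq0$, we have $H_s^2\preceq\Lambda H_s+\Lambda^{2-p}H_s^p$. Moreover, $\|H_s\|_p\le\|H\|_p\le\Lambda/2$ and $0\preceq U\preceq\rho^{-1}I$. Let $\zeta_1=\rho^{-1}\Lambda^22^{-p}d$ and $\zeta_2=C_1\Lambda2^{-p/2}\sqrt d$. Then
\begin{align*}
\E\tr(UH_s^2)&\le\Lambda\,\E\ip{W}{G}+\zeta_1\\
&\le\beta\,\MC(W,T_s(G))+\zeta_1+\zeta_2 \tag{by Claim~\ref{claim:gaussian}}\\
&=\beta\,\E\ip{W}{T_s}+\zeta_1+\zeta_2. \tag{by (M3)}
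\end{align*}
In the last line, (M3) is applied to $v(x)=w(a_sx)/a_s$. Choose $p=O(\log(d/\delta))$ so that $\zeta_1+\zeta_2\le\delta/2$. By~\eqref{eqn:derivative}, $\Phi'\ge-\delta/2$ on $(0,t]$. Therefore
$$\E u(e^{-\beta t}X)\le\Phi(0)\le\Phi(t)+\delta/2\le\E u(T_t(G))+\delta,$$
as claimed.
\end{proof}

To finish, take $t=\tau/\beta$ and $k=\lceil t^{-1}\log(d/\delta)\rceil$. Claim~\ref{claim:flow} and the relation $T_t(G)\cx X$ give
$$\E u(e^{-\tau}X)-\delta\le\E u(T_t(G))\le\E u(X).$$
Let $S$ be the Hermite expansion of $T_t$ truncated at degree $k$. Since $\E|T|^2=d$, we have $S\in\mathcal C_{d,k}$ and $\E|S-T_t|^2\le e^{-2tk}d\le\delta^2$. Replacing $T_t$ by $S$ thus changes the middle term by at most $\delta$. This proves Lemma~\ref{lem:approx}.
\end{proof}

For $R\ge1$, let $\cF_d(R)$ consist of the densities in $\cF_d$ whose mean has length at most $R$ and whose covariance lies between $R^{-2}I$ and $R^2I$.

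\begin{lemma} \label{lem:cells}
Let $0<\tau,\delta\le1/2$. The family $\cF_d(R)$ can be partitioned into $N$ cells, where
$$\log N=O\Big(d\binom{d+k}{k}\log\frac{dR}{\delta}\Big),\qquad k=O\Big(\frac1\tau\log^{7/2}\frac{dR}{\delta}\Big),$$
with the following property. If the densities of $X$ and $Y$ lie in the same cell, then $|\E X-\E Y|\le\delta$, and
\begin{equation} \label{eqn:cell}
\E u(e^{-\tau}\bar X)\le\E u(\bar Y)+\delta\qquad\text{for all convex $1$-Lipschitz $u$.}
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ have a density in $\cF_d(R)$ and covariance $\Sigma$. Apply Lemma~\ref{lem:approx} to $\Sigma^{-1/2}\bar X$ with accuracy $\delta/(4R)$, and multiply the resulting map by $\Sigma^{1/2}$. This gives a polynomial map $S_X$ with $\E|S_X(G)|^2\le R^2d$ such that
$$\E u(e^{-\tau}\bar X)-\delta/4\le\E u(S_X(G))\le\E u(\bar X)+\delta/4$$
for all convex $1$-Lipschitz $u$. Give polynomial maps the norm of $L^2(\gamma)$. The pair $(\E X,S_X)$ then lies in a Euclidean ball of radius $2R\sqrt d$ and dimension $d+d\binom{d+k}{k}$. A volume argument partitions this ball into the stated number of pieces of diameter at most $\delta/2$, and these pieces define the cells. Within one cell,
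$$\E u(e^{-\tau}\bar X)\le\E u(S_X(G))+\delta/4\le\E u(S_Y(G))+3\delta/4\le\E u(\bar Y)+\delta,$$
which is~\eqref{eqn:cell}.
\end{proof}

We now pass from convex functions to convex sets.

\begin{lemma} \label{lem:sets}
In Lemma~\ref{lem:cells}, take $\tau=c\,\eps\eta^2$ and $\delta=\tau/R$, with $c>0$ a sufficiently small universal constant. Then any two densities $f,g$ in the same cell satisfy $D_\eps(f,g)\le\eta$.
\end{lemma}
\begin{proof}
Let $X\sim f$ and $Y\sim g$. By symmetry, it suffices to prove $f(A)-g(A^\eps)\le\eta$ for every convex body $A$, and we may assume that $f(A)\ge\eta$.

Let $\|\cdot\|$ be the norm with unit ball $A-A$, let $\ell$ be its Lipschitz constant, and put $s=\E\|\bar X\|$. For any $z\in A$ we have $\Pr[\|X-z\|\le1]\ge\eta$, so Theorem~\ref{thm:smallball} gives
$$s\le2\,\E\|X-z\|\le C/\eta.$$
By~\eqref{eqn:lip}, $\ell\delta\le4\tau s$. Inequality~\eqref{eqn:cell}, with the roles of $X$ and $Y$ exchanged, then gives $\E\|\bar Y\|\le e^\tau(s+\ell\delta)\le5s$.

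Let $u$ be convex and $1$-Lipschitz with respect to $\|\cdot\|$. Using the closeness of the means and then~\eqref{eqn:cell}, we obtain
$$\E u(X)\le\E u(\E Y+e^{-\tau}\bar X)+\ell\delta+\tau s\le\E u(Y)+2\ell\delta+\tau s.$$
The same argument applies in the other direction, with $5s$ in place of $s$. Thus $|\E u(X)-\E u(Y)|\le13\tau s$.

We apply this to the convex functions $u_0(x)=\min_{z\in A}\|x-z\|$ and $u_1=\max\{u_0-\eps/2,0\}$. Their difference takes values in $[0,\eps/2]$, vanishes on $A$, and equals $\eps/2$ outside $A^\eps$. Consequently,
$$\tfrac\eps2\big(1-g(A^\eps)\big)\le\E(u_0-u_1)(Y)\le\E(u_0-u_1)(X)+26\tau s\le\tfrac\eps2\big(1-f(A)\big)+26\tau s.$$
Hence $f(A)-g(A^\eps)\le52\tau s/\eps$, which is at most $\eta$ when $c$ is small.
\end{proof}

It remains to define the test sets. We make the family affine invariant, so that the estimator needs no information about the mean or the covariance.

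\begin{definition} \label{def:family}
Let $\cU$ be a finite collection of functions on $\R^d$, each a maximum of at most $J$ affine functions, that includes $x\mapsto x_1$ and $x\mapsto|x_1|$. We denote by $\cA(\cU)$ the family of all sets
$$\{x: u(Mx+b)\le t\},\qquad u\in\cU,\ M\in\R^{d\times d},\ b\in\R^d,\ t\in\R.$$
\end{definition}

This family contains every halfspace and every slab.

\begin{lemma} \label{lem:family}
The VC dimension of $\cA(\cU)$ is $O(\log|\cU|+d^2\log(dJ))$. Moreover, if $f_1,f_2\in\cF_d$, the density $f_1$ is isotropic, and $\|f_1-f_2\|_{\cA(\cU)}\le1-\eta$, then $f_2\in\cF_d(10/\eta^2)$.
\end{lemma}
\begin{proof}
Fix $n$ points and $u\in\cU$. The points that belong to $\{x:u(Mx+b)\le t\}$ are determined by at most $nJ$ affine inequalities in the $q=d^2+d+1$ parameters $(M,b,t)$. These inequalities have at most $(nJ+1)^q$ patterns of truth values. If the points are shattered, then $2^n\le|\cU|(nJ+1)^q$, which gives the first assertion.

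For the second, fix a unit vector $v$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\ip{x}{v}$ under $f_2$, and put $r=\sqrt{2/\eta}$. By Chebyshev's inequality and the hypothesis,
$$f_2(\{|\ip{x}{v}|\le r\})\ge\eta/2,\qquad f_1(\{|\ip{x}{v}-\mu|\le r\sigma\})\ge\eta/2.$$
The two marginal densities are bounded by $1/\sigma$ and by $1$, so both $\sigma$ and $1/\sigma$ are at most $4r/\eta\le6\eta^{-3/2}$. The two slabs intersect, since otherwise Chebyshev's inequality for $f_2$ would contradict the first bound. Hence $|\mu|\le r(1+\sigma)\le10/\eta^2$.
\end{proof}

We can now construct the family in Proposition~\ref{prop:main}. Partition $\cF_d(10/\eta^2)$ as in Lemma~\ref{lem:sets}, and pick a density $g_i$ from each cell. For every ordered pair $(i,j)$, choose a convex body $B_{ij}$ that maximizes $g_i(B)-g_j(B^{3\eps})$ to within $\eta$.

There is a polytope $P_{ij}$ with $B_{ij}^{\eps}\subseteq P_{ij}\subseteq B_{ij}^{2\eps}$ and at most $J=(Cd/\eps)^{d^2}$ facets. To find it, use John's theorem to choose coordinates in which $B_{ij}^\eps-B_{ij}^\eps$ lies between the centered balls of radii $1$ and $\sqrt d$. Take a grid of cubes of diameter $\eps/2$, and let $P_{ij}$ be the convex hull of the cubes that meet $B_{ij}^\eps$. It has at most $(Cd/\eps)^d$ vertices, and each facet is determined by $d$ of them.

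Write $P_{ij}=\{u_{ij}\le0\}$, where $u_{ij}$ is a maximum of at most $J$ affine functions. Let $\cU$ consist of all the $u_{ij}$ together with $x_1$ and $|x_1|$, and set $\cA=\cA(\cU)$. Since $|\cU|\le N^2+2$, Lemmas~\ref{lem:cells} and~\ref{lem:family} give the required bound on the VC dimension.

Let $f_1,f_2\in\cF_d$. Both sides of the desired inequality are affine invariant, so we may assume that $f_1$ is isotropic. The inequality is trivial if $\|f_1-f_2\|_{\cA}>1-\eta$. Otherwise, Lemma~\ref{lem:family} shows that $f_1$ and $f_2$ lie in some cells $i$ and $j$. For every convex body $A$,
\begin{align*}
f_1(A)-f_2(A^{5\eps})&\le g_i(A^\eps)-g_j(A^{4\eps})+2\eta \tag{by Lemma~\ref{lem:sets}}\\
&\le g_i(B_{ij})-g_j(B_{ij}^{3\eps})+3\eta \tag{by the choice of $B_{ij}$}\\
&\le f_1(B_{ij}^\eps)-f_2(B_{ij}^{2\eps})+5\eta \tag{by Lemma~\ref{lem:sets}}\\
&\le f_1(P_{ij})-f_2(P_{ij})+5\eta\\
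&\le\|f_1-f_2\|_{\cA}+5\eta.
\end{align*}
The same computation with $P_{ji}$ bounds $f_2(A)-f_1(A^{5\eps})$. This establishes Proposition~\ref{prop:main}, and with it Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:order}} \label{sec:order}

We use the same estimator, but now choose one convex function for each pair of cells. Apply Lemma~\ref{lem:cells} with $R=40$, $\tau=\eps/4$ and $\delta=\eta/10$. Let $Z_i$ be the centered version of a random vector whose density lies in cell $i$. For each ordered pair $(i,j)$, choose a convex $1$-Lipschitz function $u_{ij}$ that maximizes
$$\E u(e^{-2\tau}Z_i)-\E u(Z_j)$$
over all such functions, to within $\delta$.

We may take $u_{ij}$ to be a maximum of $J=(d/\eta)^{O(d)}$ affine functions. Indeed, start with a function $u$ that is optimal to within $\delta/2$. Take a $(\delta/8)$-net, containing the origin, of the centered ball of radius $r=8R^2d/\delta$. Replace $u$ by the maximum of its supporting affine functions at the points of the net. This lowers $u$ by at most $\delta/4+2|x|^2/r$ at every $x$, and so it lowers the objective by at most $\delta/2$.

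Let $\cU$ consist of the $u_{ij}$ together with $x_1$ and $|x_1|$. Apply Lemma~\ref{lem:generic} to $\cA=\cA(\cU)$ with $\kappa=c\,\eta^2/d$. By Lemmas~\ref{lem:cells} and~\ref{lem:family}, the sample size is as stated, and $\|h-f\|_{\cA}\le\kappa$ with probability at least $9/10$. Assume that this event holds. By affine invariance we may suppose that $f$ is isotropic. Lemma~\ref{lem:family}, applied with $1/2$ in place of $\eta$, then gives $h\in\cF_d(40)$.

Let $w$ be a $1$-Lipschitz function whose sublevel sets belong to $\cA$. The distribution functions of $w(X)-w(0)$ and $w(Y)-w(0)$ differ by at most $\kappa$, and both variables have second moment $O(d)$. Hence
\begin{equation} \label{eqn:means}
|\E w(X)-\E w(Y)|\le\int_{\R}\min\{\kappa,Cd/t^2\}\,dt\le C\sqrt{\kappa d}\le\delta,
\end{equation}
provided $c$ is small. Taking $w$ linear shows that $|\E Y|\le\delta$.

Suppose that $f$ and $h$ lie in cells $i$ and $j$. For every convex $1$-Lipschitz $u$,
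\begin{align*}
\E u(e^{-4\tau}X)-\E u(\bar Y)&\le\E u(e^{-3\tau}Z_i)-\E u(e^{-\tau}Z_j)+2\delta \tag{by \eqref{eqn:cell}}\\
&\le\E u_{ij}(e^{-2\tau}Z_i)-\E u_{ij}(Z_j)+3\delta \tag{by the choice of $u_{ij}$}\\
&\le\E u_{ij}(e^{-\tau}X)-\E u_{ij}(e^{-\tau}\bar Y)+5\delta \tag{by \eqref{eqn:cell}}\\
&\le7\delta. \tag{by \eqref{eqn:means} and $|\E Y|\le\delta$}
\end{align*}
Replacing $\bar Y$ by $Y$ on the left costs at most $\delta$. This proves the first inequality in~\eqref{eqn:order}. The second follows in the same way from $u_{ji}$.

To deduce~\eqref{eqn:norms}, return to the original coordinates and fix a norm. By~\eqref{eqn:lip}, applied to $\Sigma^{-1/2}X$, the function $x\mapsto\|\Sigma^{1/2}x\|$ has Lipschitz constant at most $4\,\E\|X\|$. Apply~\eqref{eqn:order} to the appropriate multiple of $x\mapsto\|e^{-\eps}m+x\|$, and use $\|m\|\le\E\|X\|$. This gives
$$e^{-\eps}\E\|X\|\le\E\|Y\|+(\eps+4\eta)\E\|X\|,\qquad e^{-\eps}\E\|Y\|\le(1+\eps+4\eta)\E\|X\|.$$
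Running the estimator with both parameters equal to a small constant multiple of $\eps$ yields~\eqref{eqn:norms}. \qed

\section{Proof of Theorem~\ref{thm:lower}} \label{sec:lower}

We construct a fixed log-concave density $f_0$ and a random symmetric convex body $K$. The uniform density $f_K$ on $K$ will be far from $f_0$, although samples from the two are hard to distinguish. Set
$$q=\frac{\log(\eps d)}{8\eps},\qquad a=\frac{d}{4q}=\frac{2\eps d}{\log(\eps d)}.$$
If $\eps\ge d^{-1/2}$, then $q\ge(\log d)/(16c_0)$. Otherwise $q\ge\sqrt d\,(\log C_0)/8$. Thus, for small $c_0$ and large $C_0$, we have $100\log d\le q\le d$ and $a\le d/16$.

Let $\Omega$ be the Euclidean unit ball, and define $f_0(x)=z^{-1}e^{-a|x|^q}\mathbf 1_\Omega(x)$, where $z$ is the normalizing constant. Consider a Poisson process on $\{(\theta,s)\in\R^d\times\R: 0<s<|\theta|\}$ with the finite intensity measure
$$\nu(d\theta,ds)=\frac{a}{\E|G_1|^q}\;\gamma(d\theta)\;qs^{q-1}\,ds.$$
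Let $K$ be the intersection of $\Omega$ with the slabs $\{x:|\ip{x}{\theta}|\le s\}$ given by the points of the process. A point $x\in\Omega$ belongs to $K$ exactly when the process avoids the set
$$E_x=\{(\theta,s):0<s<|\ip{x}{\theta}|\},\qquad\text{and}\qquad\nu(E_x)=a|x|^q.$$
We write $\|\cdot\|_K$ for the norm with unit ball $K$.

\begin{lemma} \label{lem:far}
With probability at least $9/10$, we have $D_{2\eps}(f_K,f_0)\ge9/10$ and $\E_{f_0}\|X\|_K>e^{2\eps}\,\E_{f_K}\|X\|_K$.
\end{lemma}
\begin{proof}
Let $\lambda=e^{4\eps}$, so that $\lambda^q=\sqrt{\eps d}$. The set $\{|x|^q\le1/2\}$ has $f_0$-mass at most $e^a2^{-d/q}\le e^{-a}$. A point $x\in\Omega$ lies in $\lambda K$ with probability $\exp(-a|x|^q/\lambda^q)$. Therefore
$$\E f_0(\lambda K)\le e^{-a}+\exp\big(-\sqrt{\eps d}/\log(\eps d)\big)\le1/100$$
when $C_0$ is large. By Markov's inequality, $f_0(\lambda K)\le1/10$ with probability at least $9/10$. On this event, the test set $K$ proves the first assertion.

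For the second, note that $r^{d/2}e^{-ar^q}$ is increasing on $[0,1]$, because $aq=d/4$. Under $f_0$, the variable $|X|$ therefore stochastically dominates a variable with density proportional to $r^{d/2-1}$ on $[0,1]$. Hence $\E_{f_0}|X|\ge1-2/d$. For $x\in\Omega$ we have $\|x\|_K\ge|x|+(\lambda-1)\mathbf 1\{x\notin\lambda K\}$. On the same event, it follows that
$$\E_{f_0}\|X\|_K\ge1-2/d+3.6\,\eps>e^{2\eps},$$
whereas $\E_{f_K}\|X\|_K\le1$.
\end{proof}

\begin{lemma} \label{lem:close}
Let $p_n=\E f_K^{\otimes n}$ be the joint density of $n$ samples from the random body $K$. Then $\dtv(p_n,f_0^{\otimes n})\le\sqrt{3/2}\;n\,e^{-q/32}$.
\end{lemma}
\begin{proof}
We first bound the overlap $\omega(x,y)=\nu(E_x\cap E_y)$, which never exceeds $a$. It can only increase when $x$ and $y$ are rescaled to unit length. For real $\alpha,\alpha'$ we have $\min\{|\alpha|,|\alpha'|\}^q\le|\frac{\alpha+\alpha'}2|^q+|\frac{\alpha-\alpha'}2|^q$. For unit vectors with $|\ip{x}{y}|\le1/2$, this gives
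$$\omega(x,y)\le a\Big(\Big|\frac{x+y}2\Big|^q+\Big|\frac{x-y}2\Big|^q\Big)\le2a\,(3/4)^{q/2}\le\tfrac18e^{-q/8},$$
where the last step uses $16a\le d\le e^{q/100}$. A uniformly random unit vector $y$ has $|\ip{x}{y}|>1/2$ with probability at most $2e^{-d/8}$. Since $f_0$ is rotation invariant,
\begin{equation} \label{eqn:chi}
\chi:=\sup_{x\in\Omega}\int f_0(y)\,e^{\omega(x,y)}\,dy-1\le e^{-q/8}+2e^{a-d/8}\le3e^{-q/16}.
\end{equation}

Fix $x_1,\dots,x_n\in\Omega$ and put $U=\bigcup_iE_{x_i}$. The probability that all these points lie in $K$ is
$$e^{-\nu(U)}\ge\prod_ie^{-\nu(E_{x_i})}=z^n\prod_if_0(x_i).$$
Conditionally on this event, the process is Poisson with intensity $\nu$ restricted to the complement of $U$. The conditional expectation of $\vol(K)$ is therefore
$$\int_\Omega e^{-\nu(E_x\setminus U)}\,dx\le z\,\Psi,\qquad\text{where }\ \Psi=\int f_0(x)\prod_ie^{\omega(x,x_i)}\,dx.$$
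By Jensen's inequality,
$$p_n(x_1,\dots,x_n)=\E\big[\vol(K)^{-n}\,\mathbf 1\{x_1,\dots,x_n\in K\}\big]\ge\Psi^{-n}\prod_if_0(x_i).$$
When the $x_i$ are independent samples from $f_0$, the definition of $\chi$ gives $\E\Psi\le(1+\chi)^n$. Hence
$$\mathrm{KL}(f_0^{\otimes n}\,\|\,p_n)\le n\,\E\log\Psi\le n^2\chi.$$
The lemma follows from Pinsker's inequality and~\eqref{eqn:chi}.
\end{proof}

Suppose that an estimator with $n$ samples has the first guarantee in Theorem~\ref{thm:lower}. Consider the test that accepts when $D_\eps(h,f_0)\le1/4$. Under $f_0^{\otimes n}$, it accepts with probability at least $9/10$. Under $p_n$, Lemma~\ref{lem:far} and~\eqref{eqn:triangle} show that it accepts with probability at most $2/10$. For the guarantee~\eqref{eqn:norms}, the same two bounds hold for the test that accepts when $\E_h\|X\|\ge e^{-\eps}\E_{f_0}\|X\|$ for all norms.

In either case $\dtv(p_n,f_0^{\otimes n})\ge7/10$. Lemma~\ref{lem:close} then gives
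$n\ge\frac12e^{q/32}=\frac12(\eps d)^{1/(256\eps)}$. \qed

\section{Conclusions} \label{sec:concl}

We have determined, up to polylogarithmic factors in the exponent, how many samples from a log-concave distribution are needed to estimate the probabilities of all convex sets up to dilation and a constant additive error, and to estimate the expectations of all norms. The cost grows from quasi-polynomial at a constant dilation to exponential at a dilation of $1+O(1/d)$. Three questions remain open.

\begin{itemize}
\item Is the sample complexity {\em polynomial} in $d$ for fixed $\eps$? Our lower bound is $d^{\Omega(1/\eps)}$, and our upper bound has an additional factor $\log^{7/2}d$ in the exponent. We suspect that the lower bound is the truth.

\item Can the factor $\eta^{-2}$ in the degree $k$ of Theorem~\ref{thm:main} be replaced by a power of $\log(1/\eta)$, as in Theorem~\ref{thm:order}? It arises only in Lemma~\ref{lem:sets}.

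\item Can these guarantees be achieved in {\em time} $\exp(\mathrm{polylog}(d/\eps)/\eps)$? By Lemma~\ref{lem:approx}, there is a polynomial generator of this size that approximates the target in the convex order. We do not know how to compute its coefficients efficiently from samples.
\end{itemize}

\end{document}
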